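# Does Depth Matter for Certification: Connecting Circuit Size to Spectrally Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Anil, Lucas and Grosse [1] asked whether networks whose weight matrices have spectral norm at most one can approximate every 1-Lipschitz function. Recent work [12, 22] shows that they can, but does not tie the size of the approximant to the complexity of the target. This leaves open the efficient form of the question: can a small network with a small *true* Lipschitz constant be replaced by a small network with a small *product of spectral norms*? For the given network, the two quantities can differ exponentially in the depth. We show that this loss can always be avoided.

i) Every 1-Lipschitz ReLU network on $[0,1]^d$ is uniformly approximated by a ReLU network whose spectral norms multiply to at most $(1+\varepsilon)d$.

ii) On Boolean inputs the dimension factor disappears. Every circuit is computed with certified Euclidean radius $1-\varepsilon$, and radius $1$ is optimal.

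For fixed $\varepsilon$, the new network has polynomial size when the original has polylogarithmic depth, and quasi-polynomial size in general. If the activation may also rectify the eigenvalues of a matrix, the size is polynomial at every depth.

## 1 Introduction

Bounding the Lipschitz constant is one of the main ways to certify that a neural network is robust. If $\Psi$ is 1-Lipschitz, no perturbation shorter than $|\Psi(x)|$ changes its sign at $x$. The true constant is NP-hard to compute [24], so certified architectures constrain each weight matrix and rely on the product of the spectral norms [6, 23]. Anil et al. [1] asked whether this constraint preserves universal approximation in the Euclidean norm. Goujon [12] and Murari et al. [22] recently proved that it does.

However, these results do not say that a function which is easy to compute is also easy to certify. Given a small network with true Lipschitz constant one, we can keep it and accept a certificate that may be exponentially loose in the depth. We can instead interpolate it on a net, at a cost exponential in the dimension. The difficulty is already visible for Boolean circuits. Copying a wire multiplies distances by $\sqrt2$, so simulating a depth-$D$ circuit gate by gate can leave a margin of only $2^{-\Omega(D)}$.

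We first show that a network can be built from a factorization. If the kernel $\|x-y\|^2-(F(x)-F(y))^2$ is a short sum of products of nonnegative functions, then a small ReLU network with orthogonal hidden layers approximates $F$.

We then construct such factorizations for arbitrary circuits. Two computations are compared through random fingerprints of their entire states. The probability that the fingerprints differ hardly grows from one layer to the next, however often wires are copied. The sum-check protocol proves this through inequalities that each involve only a few field elements, and those inequalities form the factorization. For a circuit of size $s$ and depth $D$, we obtain a certified network of size

$$
s^{O\left(1+\frac{\log (D/\varepsilon)}{\log\log s}\right)}
$$

with radius $1-\varepsilon$ at every Boolean input (Corollary 1).

Finally, we pass to real inputs. Certified networks reproduce randomized smoothing with uniform noise at its optimal Euclidean constant, up to a factor $1-\varepsilon$ (Theorem 3). They also approximate any given Lipschitz network while losing only a factor $(1+\varepsilon)d$ (Theorem 4). So depth need not affect the certified constant at all. It enters only the size, and a matrix activation makes the size polynomial as well (Theorem 5).

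## 2 Related Work

### 2.1 Lipschitz bounds and certified robustness

Parseval networks [6] and Lipschitz-margin training [23] use layerwise spectral bounds. LipSDP [9] gives tighter bounds through quadratic constraints on the activations, and Revay et al. [20] build such constraints into equilibrium networks. These methods certify a given parameterization. They do not bound the cost of the best certifiable parameterization of a given function.

Randomized smoothing [7] makes any classifier Lipschitz by averaging it over noise. Levine and Feizi [18] obtain deterministic $\ell_1$ certificates by splitting each coordinate at shifted thresholds. We use this kind of coupling in Section 5.

### 2.2 Expressive power of norm-constrained networks

Anil et al. [1] prove universality under $\ell_\infty$-type constraints. Zhang et al. [26] study that setting through Boolean functions and relate MaxMin networks to Boolean circuits. Copying a wire is free in $\ell_\infty$, so the obstacle above does not arise there.

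In the Euclidean setting, Goujon [12] proves universality for ReLU networks, without control of width or depth. Murari et al. [22] prove vector-valued universality for residual, GroupSort, spline and absolute-value networks. Depth bounds in terms of the geometry of the decision boundary appear in [8]. We know of no earlier result that bounds both the size and the certified constant subexponentially for general small target networks.

### 2.3 Factorizations and interactive proofs

Nonnegative factorizations describe small linear programs [25]. The closest work to our Theorem 2 is by Hrubeš, who studies the Hamming distances between the positive and negative inputs of a Boolean function, minus a constant $c$. He bounds the nonnegative rank of this matrix in terms of formula size when $c=1$ [15], and in terms of circuit size for some sufficiently small $c>0$ [16]. We need a bound in terms of circuit size with $c$ close to one.

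Our proof uses sum-check [19] layer by layer, as in Goldwasser et al. [11], with the balance of parameters familiar from space-bounded verification [10]. Kalai et al. [17] used related ideas, through no-signaling proofs, to express computation by approximate linear programs. The iteration in Theorem 1 adapts the catalyst argument of Belovs and Yolcu [3] for quantum algorithms (see also [4]) to nonlinear activations.

## 3 Nonnegative Factorizations and Certified Networks

### 3.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\sigma$ is the coordinatewise ReLU. A *certified network* is a map

$$
\Psi=A_N\circ\sigma\circ A_{N-1}\circ\cdots\circ\sigma\circ A_0,
$$

where each $A_j$ is affine and its linear part has spectral norm at most one. Such a map is 1-Lipschitz. Its size is its number of neurons.

Circuits consist of NOT gates and AND gates of fan-in two. We say that $g:\Sigma^d\to\{\pm1\}$ *has a circuit of size $s$ and depth $D$* if it is computed by such a circuit in which each input bit is a function of a single coordinate. When $\Sigma=\mathbb R$, these functions are Borel. The size counts input bits and gates.

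Throughout, $s\ge\max(d,16)$, $1\le D\le s$, and $\varepsilon,\eta\in(0,1/2)$. We write

$$
\Gamma=\Gamma(s,D,\varepsilon)=s^{\,1+\log(D/\varepsilon)/\log\log s}.
$$

Then $\Gamma\ge sD/\varepsilon$, and $\Gamma=s^{O(1)}$ whenever $D/\varepsilon\le(\log s)^{O(1)}$. Replacing $(s,D,\varepsilon)$ by $(s^{O(1)},O(D\log s),\Omega(\varepsilon))$ changes $\Gamma$ at most polynomially. All implicit constants are absolute.

A *kernel* on a finite set $X$ is a function $K:X\times X\to\mathbb R$. We write $K\succeq_R K'$ if

$$
K(x,y)-K'(x,y)=\langle a(x),b(y)\rangle\qquad\text{for some }a,b:X\to[0,\infty)^R,
$$

and we call this a *certificate of size $R$*. For a map $u$ on $X$, let $\delta_u(x,y)=\mathbf 1[u(x)\ne u(y)]$. When $u$ takes values in a Euclidean space, let $\Delta u=u(x)-u(y)$. The Hamming distance is $d_H$.

**Lemma 1 (Rules for certificates).**

(a) If $K\succeq_R0$, $K'\succeq_{R'}0$ and $c\ge0$, then $cK+K'\succeq_{R+R'}0$ and $KK'\succeq_{RR'}0$.

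(b) If $K\succeq_R0$, then $K(\xi(x),\xi(y))\succeq_R0$ for every map $\xi$ into $X$.

(c) Suppose that $K\ge0$ pointwise and that $K(x,y)$ depends on $x$ only through a map $w(x)$ with at most $R$ values. Then $K\succeq_R0$.

*Proof.* For (a), take direct sums and tensor products of the factors. For (b), compose the factors with $\xi$. For (c), choose a point $x_v$ in each nonempty fiber $w^{-1}(v)$ and write $K(x,y)=\sum_v\mathbf 1[w(x)=v]\,K(x_v,y)$. ∎

By (a), certificates can be chained and averaged, and their sizes add. We now turn a certificate into a network.

**Theorem 1 (Certificates give networks).** Let $X\subset\mathbb R^d$ be finite, and let $F:X\to\mathbb R$ satisfy

$$
\|x-y\|^2+\eta^2\succeq_R(\Delta F)^2 .
$$

Then there is a certified network $\Psi$ of size $\operatorname{poly}(d,R,1+\operatorname{diam}(X)/\eta)$ with $|\Psi-F|\le2\eta$ on $X$. All its weight matrices other than the first and last are orthogonal.

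*Proof.* Put $M=\operatorname{diam}(X)^2+\eta^2$ and write

$$
\|x-y\|^2+\eta^2-(\Delta F)^2=8\langle\alpha(x),\beta(y)\rangle,\qquad \alpha,\beta\ge0. \tag{1}
$$

Taking $y=x$ gives $8\langle\alpha(x),\beta(x)\rangle=\eta^2$. Discard the terms that vanish identically, and rescale each remaining pair so that $\max_y\beta_i(y)=\eta/\sqrt R$. Each term of (1) is at most $M$, so

$$
\|\beta(x)\|\le\eta,\qquad\|\alpha(x)\|\le MR/\eta . \tag{2}
$$

Let $p=\alpha+\beta$ and $m=\alpha-\beta$. The left side of (1) is symmetric in $x,y$. Therefore

$$
\|\Delta m\|^2-\|\Delta p\|^2=-4\langle\Delta\alpha,\Delta\beta\rangle=\|x-y\|^2-(\Delta F)^2 .
$$

The map $(x,p(x))\mapsto(F(x)e_1,m(x))$ thus preserves distances between two subsets of $\mathbb R^{d+R}$. It extends to an affine isometry $T$ of $\mathbb R^{d+R}$.

Fix $x\in X$ and drop it from the notation for $\alpha,\beta,p,m$. For any $h=h_+-h_-$ with $h_+=\sigma(h)$, expanding the squares gives

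$$
\begin{aligned}
\|h_+-p\|^2-\|h-m\|^2
&=-\|h_-\|^2+2\langle h_-,\beta\rangle-4\langle h_+,\beta\rangle-2\langle h_-,\alpha\rangle+4\langle\alpha,\beta\rangle\\
&\le\|\beta\|^2+4\langle\alpha,\beta\rangle\le\tfrac32\eta^2 .
\end{aligned}\tag{3}
$$

Starting from $z_0=0$, define

$$
(o_j,h_j)=T(x,z_{j-1}),\qquad z_j=\sigma(h_j),\qquad j=1,\dots,N.
$$

Since $T$ is an isometry, $\|o_j-F(x)e_1\|^2+\|h_j-m\|^2=\|z_{j-1}-p\|^2$. With (3), this yields

$$
\|o_j-F(x)e_1\|^2\le\|z_{j-1}-p\|^2-\|z_j-p\|^2+\tfrac32\eta^2 .
$$

Take $N=\lceil(1+MR/\eta^2)^2\rceil$, so that $\|p\|^2\le N\eta^2$. Averaging over $j$ and using Jensen's inequality, we get

$$
\Big(\frac1N\sum_{j=1}^N\langle o_j,e_1\rangle-F(x)\Big)^2\le\frac{\|p\|^2}N+\frac32\eta^2\le4\eta^2 .
$$

It remains to compute this average by a certified network. Its state after step $j$ is

$$
N^{-1/2}(o_1,\dots,o_j,x,\dots,x,z_j)\in\mathbb R^{Nd+R}.
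$$

The initial state is a linear isometric image of $x$. Step $j$ applies the isometry $u\mapsto N^{-1/2}T(N^{1/2}u)$ to the $j$-th and last blocks, and then applies $\sigma$ to the last block. This produces the next state because $\sigma$ is positively homogeneous.

The other coordinates are bounded over $x\in X$. They pass through $\sigma$ unchanged if we add a large bias beforehand and remove it afterwards. The output is the inner product of the final state with the unit vector $N^{-1/2}(e_1,\dots,e_1,0)$. The network has $N(Nd+R)$ neurons. ∎

**Remark 1 (Other activations).** With $|h|$ in place of $h_+$, the left side of (3) equals $4\langle\alpha,\beta\rangle-4\langle h_+,\beta\rangle-4\langle h_-,\alpha\rangle$, so the same bound holds. After a rotation by $45^\circ$, MaxMin takes the absolute value of one coordinate of a pair. All our results for certified networks therefore also hold with absolute-value or MaxMin activations.

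## 4 Circuits and Nonnegative Factorizations

Every function $f$ satisfies $d_H\ge\delta_f$, since equal inputs give equal outputs. We show that, up to a factor $1-\varepsilon$, this inequality has a small certificate whenever $f$ has a small circuit. We begin with sums.

**Lemma 2 (Additive maps).** Let $V$ be a finite abelian group, and let $u(x)=u_0+\sum_{i=1}^du_i(x_i)\in V$ for $x\in\Sigma^d$. Then $d_H\succeq_{d|V||\Sigma|}\delta_u$.

*Proof.* Let $S_i=u_0+\sum_{j\le i}u_j(x_j)$. The kernel $\delta_{S_{i-1}}+\mathbf 1[x_i\ne y_i]-\delta_{S_i}$ is nonnegative, and it depends on $x$ only through $(S_{i-1}(x),x_i)$. Apply Lemma 1(c) and sum over $i$. ∎

Now fix a circuit of size $s$ and depth $D$. Let $k$ be the least integer with $k^k>s$. Then $k=O(\log s/\log\log s)$ and $k^k=s^{O(1)}$. Let $\mathbb F$ be a field whose order $q$ is a power of two with

$$
3k^2D/\varepsilon\le q<6k^2D/\varepsilon ,
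$$

and fix $\mathbb H\subset\mathbb F$ with $|\mathbb H|=k$. Every $v:\mathbb H^k\to\mathbb F$ has a unique polynomial extension $\widetilde v:\mathbb F^k\to\mathbb F$ of degree less than $k$ in each variable. This extension is linear in $v$.

Index the nodes of the circuit by distinct elements of $\mathbb H^k$. One further position holds the constant $1$, and the remaining positions hold $0$. Let $w^0(x)\in\{0,1\}^{\mathbb H^k}$ contain these constants, the input bits, and zeros at the gates. Obtain $w^{l+1}$ from $w^l$ by updating all gates simultaneously and keeping the other positions. Then $w^D$ contains the output of the circuit.

An AND gate computes $w_aw_b$, a NOT gate computes $(1-w_a)\cdot1$, and a kept position computes $w_c\cdot 1$. Hence there are matrices $A,B$ over $\mathbb F$ such that

$$
w^{l+1}_c=(Aw^l)_c\,(Bw^l)_c\qquad\text{for all }c\in\mathbb H^k. \tag{4}
$$

For $r\in\mathbb F^k$, define a linear fingerprint, and the probability that two such fingerprints differ, by

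$$
L_rw=\big(\widetilde{Aw}(r),\widetilde{Bw}(r)\big)\in\mathbb F^2,\qquad J_l=\mathbb E_{r\in\mathbb F^k}\,\delta_{L_rw^l}.
$$

**Lemma 3 (One step of the circuit).** Let $\theta=1-3k/q$. For every linear map $L:\mathbb F^{\mathbb H^k}\to\mathbb F^2$,

$$
J_l\succeq_{(k+1)q^{7k}}\theta^k\,\delta_{Lw^{l+1}} .
$$

*Proof.* Write $Lw=\sum_c\mu(c)w_c$ with $\mu:\mathbb H^k\to\mathbb F^2$, and extend $\mu$ componentwise. Define

$$
P_x(r)=\widetilde\mu(r)\;\widetilde{Aw^l(x)}(r)\;\widetilde{Bw^l(x)}(r).
$$

This is a pair of polynomials of degree less than $3k$ in each variable. For $0\le j\le k$ and $r\in\mathbb F^j$, put

$$
P^j_x(r)=\sum_{c\in\mathbb H^{k-j}}P_x(r,c),\qquad E_j(x,y)=\Pr_{r\in\mathbb F^j}\big[P^j_x(r)\ne P^j_y(r)\big].
$$

By (4), $P^0_x=Lw^{l+1}(x)$. Thus $E_0=\delta_{Lw^{l+1}}$.

Fix $j\ge1$ and $r\in\mathbb F^{j-1}$, and let $Q_x(t)=P^j_x(r,t)$. Then $P_x^{j-1}(r)=\sum_{c\in\mathbb H}Q_x(c)$. If this sum differs for $x$ and $y$, then $Q_x\neq Q_y$, and the two agree at fewer than $3k$ points. Hence

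$$
\Pr_{t\in\mathbb F}[Q_x(t)\ne Q_y(t)]-\theta\,\mathbf 1\big[P_x^{j-1}(r)\ne P_y^{j-1}(r)\big]\ge0 .
$$

This kernel depends on $x$ only through $Q_x$, which takes at most $q^{6k}$ values. Applying Lemma 1(c) and averaging over $r$ gives $E_j\succeq_{q^{7k}}\theta E_{j-1}$.

For fixed $r\in\mathbb F^k$, the value $P_x(r)$ is determined by $L_rw^l(x)$. Lemma 1(c) therefore gives $J_l\succeq_{q^{k+2}}E_k$. Chaining these $k+1$ certificates completes the proof. ∎

**Theorem 2 (Circuits have small certificates).** Let $\Sigma$ be finite, and let $f:\Sigma^d\to\{\pm1\}$ have a circuit of size $s$ and depth $D$. Then

$$
d_H\succeq_R(1-\varepsilon)\,\delta_f,\qquad R\le|\Sigma|\,(6k^2D/\varepsilon)^{9k}\le|\Sigma|\,\Gamma^{O(1)}.
$$

*Proof.* Each input bit depends on one coordinate, so $L_rw^0$ is additive. Lemma 2 and averaging give $d_H\succeq J_0$, with size $dq^{k+2}|\Sigma|$.

Averaging Lemma 3 over $L=L_r$ gives $J_l\succeq\theta^kJ_{l+1}$, with size $(k+1)q^{8k}$. At the last step, we instead let $L$ read the output node. Altogether,

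$$
d_H\succeq J_0\succeq\theta^kJ_1\succeq\cdots\succeq\theta^{k(D-1)}J_{D-1}\succeq\theta^{kD}\delta_f\succeq(1-\varepsilon)\delta_f .
$$

The final certificate has size two, because $\theta^{kD}\ge1-3k^2D/q\ge1-\varepsilon$. Since $d\le q^k$ and $D(k+1)\le q$, the total size is at most $q^{2k+2}|\Sigma|+q^{8k+1}+2\le|\Sigma|q^{9k}$. ∎

**Corollary 1 (Optimal certified radius on Boolean inputs).** Let $f:\{\pm1\}^d\to\{\pm1\}$ have a circuit of size $s$ and depth $D$. There is a certified network $\Psi$ of size $\Gamma^{O(1)}$ such that

$$
f(x)\Psi(x)\ge1-\varepsilon\qquad\text{for all }x\in\{\pm1\}^d .
$$

If $f$ is not constant, no 1-Lipschitz function has margin greater than $1$ at every point of the cube.

*Proof.* On the cube, $\|x-y\|^2=4d_H$ and $(\Delta f)^2=4\delta_f$. Apply Theorem 2 with $\varepsilon/2$. Then apply Theorem 1 with $F=\sqrt{1-\varepsilon/2}\,f$ and $\eta=\varepsilon/4$. For the last assertion, a nonconstant $f$ takes opposite values at two points at distance $2$. ∎

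## 5 Certified Lipschitz Constants from Circuit Certificates

We now move to real inputs. For $g:\mathbb R^d\to\{\pm1\}$ and $0<\lambda\le1$, define the smoothed classifier

$$
g_\lambda(x)=\mathbb E\,g(x+U),\qquad U\sim\operatorname{Unif}[-\lambda,\lambda]^d .
$$

For a shift $\omega\in[0,2\lambda)^d$, let $\xi_\omega(x)_i$ be the unique point of $\omega_i+2\lambda\mathbb Z$ in $[x_i-\lambda,x_i+\lambda)$. When $\omega$ is uniform, $\xi_\omega(x)$ has the law of $x+U$, and

$$
\Pr_\omega\big[\xi_\omega(x)_i\ne\xi_\omega(y)_i\big]\le\frac{|x_i-y_i|}{2\lambda}. \tag{5}
$$

It follows that $g_\lambda$ is $(\sqrt d/\lambda)$-Lipschitz. This constant is attained when $g=1$ exactly on $[-\lambda,\lambda]^d$, since then $g_\lambda(x)=2\prod_i(1-|x_i|/(2\lambda))_+-1$.

Let $X_m=\{0,1/m,\dots,1\}^d$.

**Lemma 4 (A certificate for smoothing).** Let $g$ have a circuit of size $s$ and depth $D$. There is a function $\widehat g:X_m\to[-1,1]$ such that:

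(i) $\widehat g(x)$ is an average of values of $g$ on $x+[-\lambda,\lambda]^d$;

(ii) $|\widehat g-g_\lambda|\le1/m$ on $X_m$;

(iii) $\|x-y\|^2\succeq_R\dfrac{(1-\varepsilon)^2\lambda^2}{d}(\Delta\widehat g)^2$, with $R=\operatorname{poly}(\Gamma,m)$.

*Proof.* Consider the $(m+1)^d$ expectations $\mathbb E_\omega g(\xi_\omega(x))$ for $x\in X_m$, together with the at most $d(m+1)^2$ probabilities in (5). By Hoeffding's inequality and a union bound, some multiset $\Omega$ of $O(dm^2\varepsilon^{-2}\log(m+1))$ shifts estimates all of them to within $\varepsilon/(4m)$. Set $\widehat g(x)=\mathbb E_{\omega\in\Omega}\,g(\xi_\omega(x))$. This gives (i) and (ii).

Distinct grid coordinates differ by at least $1/m$, and $\lambda\le1$. So (5) remains true for $\omega\in\Omega$, with an extra factor $1+\varepsilon/2$ on the right. For either choice of sign,

$$
\frac{1+\varepsilon/2}{2\lambda}\|x-y\|_1
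\;\succeq\;\mathbb E_{\omega\in\Omega}\,d_H\big(\xi_\omega(x),\xi_\omega(y)\big)
\;\succeq\;\Big(1-\frac\varepsilon2\Big)\mathbb E_{\omega\in\Omega}\,\delta_{g\circ\xi_\omega}
\;\succeq\;\pm\frac{1-\varepsilon/2}{2}\,\Delta\widehat g .
$$

The first step is Lemma 1(c), applied to each coordinate. The second is Theorem 2 with Lemma 1(b), since each coordinate of $\xi_\omega$ takes at most $m+1$ values on $X_m$. The third is Lemma 1(c), applied to each $\omega$.

We have $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. Convex combinations of the two signs therefore give

$$
\|x-y\|_1\pm(1-\varepsilon)\lambda\,\Delta\widehat g\succeq0 .
$$

Multiplying these two certificates gives $\|x-y\|_1^2\succeq(1-\varepsilon)^2\lambda^2(\Delta\widehat g)^2$. Finally,

$$
d\|x-y\|^2-\|x-y\|_1^2=\sum_{i<j}\big(|x_i-y_i|-|x_j-y_j|\big)^2\succeq_{d^2(m+1)^2}0
$$

by Lemma 1(c). All of these certificates have size $\operatorname{poly}(\Gamma,m)$, which proves (iii). ∎

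**Theorem 3 (Certified networks reproduce uniform smoothing).** Let $g:\mathbb R^d\to\{\pm1\}$ have a circuit of size $s$ and depth $D$, and let $0<\lambda\le 1$. There is a certified network $\Psi$ of size $\operatorname{poly}(\Gamma,1/\eta)$ with

$$
\sup_{x\in[0,1]^d}\Big|\Psi(x)-(1-\varepsilon)\frac{\lambda}{\sqrt d}\,g_\lambda(x)\Big|\le\eta .
$$

*Proof.* Take $m=\lceil4\sqrt d/\eta\rceil$ in Lemma 4. Apply Theorem 1 to $(1-\varepsilon)\lambda\widehat g/\sqrt d$, with parameter $\eta/4$. The error on $X_m$ is at most $\eta/2+1/m\le3\eta/4$.

Both functions in the statement are 1-Lipschitz, and every point of $[0,1]^d$ is within $\sqrt d/(2m)$ of $X_m$. Leaving the grid therefore adds at most $\eta/4$ to the error. ∎

**Corollary 2 (Robustness implies certified robustness).** Let $g$ be as in Theorem 3, and let $0<\rho\le\sqrt d$. There is a certified network $\Psi$ of size $\operatorname{poly}(\Gamma,1/\rho)$ such that

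$$
g(x)\Psi(x)\ge(1-\varepsilon)\rho/d
$$

whenever $x\in[0,1]^d$ and $g$ is constant on the closed Euclidean ball of radius $\rho$ about $x$.

*Proof.* Take $\lambda=\rho/\sqrt d$, so that $g_\lambda(x)=g(x)$ at every such point. Apply Theorem 3 with $\varepsilon/2$ and $\eta=\varepsilon\rho/(2d)$. ∎

To approximate a real-valued function, we use a different smoothing scale for each pair of its values.

**Theorem 4 (From the true constant to a certified constant).** Let $F$ be a real-valued ReLU network of depth $D$ that is 1-Lipschitz on $[0,1]^d$. Let $s\geq16$ be an upper bound on $d$, $D$, the number of neurons, $1/\varepsilon$ and $1/\eta$. Suppose that all weights and biases have absolute value at most $2^s$. Then there is a certified network $\Psi$ of size

$$
s^{O\left(1+\frac{\log(D/\varepsilon)}{\log\log s}\right)}
$$

such that

$$
\sup_{x\in[0,1]^d}\big|(1+\varepsilon)d\,\Psi(x)-F(x)\big|\le\eta .
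$$

*Proof.* Redefine $F$ outside $[0,1]^d$ by first clipping each coordinate to $[0,1]$. It is then 1-Lipschitz on $\mathbb R^d$. Put

$$
\varepsilon_0=\varepsilon/4,\qquad c=(1-\varepsilon_0)^{3/2}\ge\frac1{1+\varepsilon}\ge\frac23,\qquad m=\lceil3d^{3/2}/\eta\rceil ,
$$

and let $\tau$ be a power of two in $(\eta\varepsilon/400,\eta\varepsilon/200]$.

We first replace $F$ by a circuit. All activations are bounded by $2^{O(Ds)}$, and each layer magnifies errors by at most $2^{O(s)}$. Fixed-point arithmetic with $O(s^2)$ bits therefore computes a function $\overline F:\mathbb R^d\to\tau\mathbb Z$ with $|\overline F-F|\le\tau$. Multiplication, iterated addition and comparison have circuits of polynomial size and logarithmic depth [21]. Hence every threshold of $\overline F$ has a circuit of size $s^{O(1)}$ and depth $O(D\log s)$.

For values $u,v$ taken by $\overline F$ on $X_m$, let $t=|u-v|$ and $I_{uv}(x,y)=\mathbf 1[\overline F(x)=u]\,\mathbf 1[\overline F(y)=v]$. We claim that

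$$
I_{uv}\,\|x-y\|^2\;\succeq\;I_{uv}\,\frac{(1-\varepsilon_0)^2(t-6\tau)_+^2}{d^2}, \tag{6}
$$

with size $\Gamma^{O(1)}$. If $t\le6\tau$, this follows by applying Lemma 1(c) to each coordinate and multiplying by $I_{uv}\succeq_10$.

Otherwise, set $\lambda=(t-6\tau)/(2\sqrt d)$. This is at most one, because $t\le\sqrt d+2\tau$. Let $g=1$ where $\overline F>(u+v)/2$, and $g=-1$ elsewhere. On $x+[-\lambda,\lambda]^d$, the function $\overline F$ stays within $\lambda\sqrt d+2\tau<t/2$ of $\overline F(x)$.

Apply Lemma 4 to $g$ with $\varepsilon_0$. By part (i), $\widehat g$ equals $1$ on one of the two level sets and $-1$ on the other. So $(\Delta\widehat g)^2=4$ wherever $I_{uv}=1$. Multiplying part (iii) by $I_{uv}$ proves (6).

For all $t,b\ge0$ we have $(t-b)_+^2\ge(1-\varepsilon_0)t^2-b^2/\varepsilon_0$. Lowering the constant on the right of (6) adds only one term to the certificate. Summing over the $O(d/\tau^2)$ pairs $(u,v)$, we obtain

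$$
\|x-y\|^2+\eta_0^2\;\succeq\;\frac{c^2}{d^2}(\Delta\overline F)^2,\qquad\eta_0=\frac{12\tau}{d\sqrt\varepsilon},
$$

again with size $\Gamma^{O(1)}$. Theorem 1 gives a certified network $\Psi_0$ of size $\Gamma^{O(1)}$ such that, on $X_m$,

$$
\Big|\frac dc\Psi_0-F\Big|\le\tau+\frac{2d\eta_0}c\le\frac{37\tau}\varepsilon\le\frac\eta2 .
$$

Leaving the grid adds at most $(d/c+1)\sqrt d/(2m)\le\eta/2$. Since $c(1+\varepsilon)\ge1$, the network $\Psi=\Psi_0/(c(1+\varepsilon))$ is certified, and it has the required accuracy. ∎

**Remark 2 (A smaller factor for $\ell_\infty$-Lipschitz targets).** If $F$ is 1-Lipschitz for the $\ell_\infty$ norm, we may take $\lambda=(t-6\tau)/2$ in the proof. The factor $d$ then becomes $\sqrt d$.

**Dependence on the depth.** The sizes above are quasi-polynomial for very deep targets. One additional activation makes them polynomial. Identify a block of neurons isometrically with a symmetric matrix under the Frobenius norm, and apply ReLU to its eigenvalues. This map is the projection onto the positive semidefinite cone, so it is 1-Lipschitz. Similar layers are used in [14]. We call a network *matrix-certified* if it meets the definition of a certified network with this activation also allowed.

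**Theorem 5 (Polynomial size at every depth).** Corollaries 1 and 2 and Theorem 3 hold for matrix-certified networks with $\Gamma$ replaced by $s/\varepsilon$. Theorem 4 holds for matrix-certified networks of size $s^{O(1)}$.

The proof is in Appendix A.

## 6 Discussion

An exponentially loose product of spectral norms is a property of a particular parameterization, and it can be repaired without an exponential increase in size. For Boolean classification, the repaired network is optimal up to a factor $1-\varepsilon$. For uniform smoothing, it matches the best constant valid for all base classifiers, up to the same factor. For a general Lipschitz network, the remaining loss depends only on the input dimension.

These are statements about expressive power. The exponents are large, and we do not show that training finds the weights. We also give no procedure for verifying that the new network agrees with the old one, so there is no conflict with the hardness of computing Lipschitz constants.

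Three questions remain. First, we do not prove that the factor $d$ in Theorem 4 is optimal. One factor $\sqrt d$ comes from rounding to cubes, and the other from comparing $\ell_1$ with $\ell_2$. Second, our argument does not recover the dimension-free constant of Gaussian smoothing. Third, we do not know whether ordinary ReLU networks achieve polynomial size at every depth.

## A Technical Appendix

Write $K\sqsupseteq_RK'$ if $K-K'=\langle\alpha(x),\beta(y)\rangle$ for positive semidefinite $R\times R$ matrices $\alpha(x),\beta(y)$. Diagonal matrices show that $\succeq_R$ implies $\sqsupseteq_R$. Direct sums and Kronecker products show that Lemma 1 holds for $\sqsupseteq$.

There is one new rule. If $K=\langle a(x),b(y)\rangle$ has ordinary rank at most $R$, then

$$
K^2=\langle a(x)a(x)^\top,b(y)b(y)^\top\rangle\sqsupseteq_R0 . \tag{7}
$$

**Lemma 5 (Semidefinite certificates give networks).** Theorem 1 holds with $\sqsupseteq_R$ in the hypothesis and a matrix-certified network in the conclusion.

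*Proof.* We use the rescaling theorem of Briët et al. [5]: if a finite matrix with entries in $[0,M]$ has a positive semidefinite factorization of size $R$, then it has one whose factors all have operator norm at most $\sqrt{RM}$. After a further scalar rescaling, (2) becomes $\|\beta\|\le\eta$ and $\|\alpha\|\le MR^2/\eta$, in Frobenius norm.

Let $h_+$ and $h_-$ be the positive and negative parts of a symmetric matrix $h$. They are orthogonal, and inner products of positive semidefinite matrices are nonnegative. So (3) still holds. The map $h\mapsto h_+$ is positively homogeneous. The rest of the proof is unchanged, with $N=\lceil(1+MR^2/\eta^2)^2\rceil$ and a last block of dimension $R(R+1)/2$. ∎

The next lemma gives a semidefinite certificate for the hitting property of expander walks [2]. As before, $k$ is the least integer with $k^k>s$.

**Lemma 6 (Fingerprints with small certified error).** Let $0<\tau<1/2$, let $w:X\to\mathbb F_2^{k^k}$, and put $z_i=\delta_{w_i}$. There is a multiset $\mathcal L$ of $\operatorname{poly}(s/\tau)$ linear maps into $\mathbb F_2^t$, with $t=O(\log(1/\tau))$, such that

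$$
\phi(x,y)=\Pr_{L\in\mathcal L}[Lw(x)=Lw(y)]
$$

satisfies $\tau z_i\sqsupseteq z_i\phi$ for every $i$, with size $\operatorname{poly}(s/\tau)$.

*Proof.* Choose a field $\mathbb F$ whose order $q\in[8k^2,16k^2)$ is a power of two. Index the coordinates of $w$ by $\mathbb H^k$, where $\mathbb H\subset\mathbb F$ has $k$ elements. Let $\mathcal C$ be the set of pairs $c=(r,\ell)$, where $r\in\mathbb F^k$ and $\ell:\mathbb F\to\mathbb F_2$ is $\mathbb F_2$-linear. Then $|\mathcal C|=q^{k+1}=s^{O(1)}$.

Each $c$ defines a linear form $c(w)=\ell(\widetilde w(r))$. Put $\pi_c=1-\delta_{c(w)}$. For vectors indexed by $\mathcal C$, write $\bar v=\mathbb E_cv_c$ and $|v|^2=\mathbb E_cv_c^2$.

Fix $i\in\mathbb H^k$ and put $z=z_i$. Let $E_j$ be the probability, over $r_1,\dots,r_j\in\mathbb F$, that $\widetilde{w(x)}$ and $\widetilde{w(y)}$ differ at $(r_1,\dots,r_j,i_{j+1},\dots,i_k)$. Then $E_0=z$ and $\bar\pi=1-E_k/2$.

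The restriction of $\widetilde w$ to an axis-parallel line has degree less than $k$. The argument of Lemma 3 therefore gives $E_j\succeq_{q^{2k}}(1-k/q)E_{j-1}$. Hence $E_k\succeq\frac78z$, and multiplying by $z$ gives

$$
z\big(\tfrac9{16}-\bar\pi\big)\succeq0,\qquad\text{with size }s^{O(1)}. \tag{8}
$$

Take a regular multigraph on $\mathcal C$, of absolute constant degree $b$, whose transition matrix $G$ has all nontrivial eigenvalues in $[-1/4,1/4]$ (see [13]). Let $t$ be the least integer with $(3/4)^t\le\tau^2$. Let $\mathcal L$ contain the map $w\mapsto(c_1(w),\dots,c_t(w))$ for each walk $c_1,\dots,c_t$.

Define vectors of kernels by $v^0=\mathbf 1$ and $v^j_c=\pi_c\,(Gv^{j-1})_c$. Then $\phi=\overline{v^t}$. For $j\le t$, each $v_c^j$ has ordinary rank at most $(2b)^j=\operatorname{poly}(1/\tau)$.

Put $v=v^{j-1}$ and $e=Gv-\bar v\mathbf 1$. Using $\pi_c^2=\pi_c$, direct expansion gives

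$$
\begin{aligned}
\tfrac34|v|^2-|v^j|^2
={}&\Big[\tfrac34|v-\bar v\mathbf 1|^2-4|e|^2\Big]
+\tfrac43\big(\tfrac9{16}-\bar\pi\big)\bar v^2\\
&+\mathbb E_c\Big[4(1-\pi_c)e_c^2+\tfrac13\pi_c(\bar v-3e_c)^2\Big].
\end{aligned}
$$

The first bracket is a positive semidefinite quadratic form in $v$, by the eigenvalue bound. It is therefore a sum of at most $|\mathcal C|$ squares of linear forms in $v$. After multiplication by $z$, every term on the right has a semidefinite certificate of size $\operatorname{poly}(s/\tau)$, by (7), (8) and Lemma 1.

Chaining these $t$ certificates only adds their sizes. It gives $\tau^2z\sqsupseteq(3/4)^tz\sqsupseteq z|v^t|^2$. Finally,

$$
2\tau z(\tau-\phi)=z\,|v^t-\tau\mathbf 1|^2+z\big(\tau^2-|v^t|^2\big)\sqsupseteq0 . \qquad∎
$$

**Lemma 7 (Circuits have polynomial semidefinite certificates).** Under the assumptions of Theorem 2,

$$
d_H\sqsupseteq_R(1-\varepsilon)\delta_f,\qquad R=\operatorname{poly}(s,|\Sigma|,1/\varepsilon).
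$$

*Proof.* Let $\tau=\varepsilon/(s^3+1)$. Apply Lemma 6 to each state $w^l$ of the circuit, and call the resulting kernels $\phi_l$ and $z_i^l$. Only the at most $s$ nodes of the circuit can have $z_i^l\ne0$. By Lemma 1(c), both $\phi_l$ and $1-\phi_l$ have certificates of polynomial size.

Lemma 2, applied to each $L\in\mathcal L$, gives

$$
d_H\succeq1-\phi_0,\qquad\sum_iz_i^{l+1}\succeq1-\phi_{l+1}.
$$

Each bit of $w^{l+1}$ is determined by at most two bits of $w^l$, so $\sum_jz_j^l\succeq z_i^{l+1}$ for every $i$. Thus $s\sum_jz_j^l\succeq1-\phi_{l+1}$. Multiplying by $\phi_l$ and using Lemma 6, we get

$$
s^2\tau\;\sqsupseteq\;s\sum_jz_j^l\phi_l\;\sqsupseteq\;\phi_l(1-\phi_{l+1})\;\sqsupseteq\;\phi_l-\phi_{l+1}.
$$

In the last step, the difference is $\phi_{l+1}(1-\phi_l)$.

Summing over $l<D\le s$ gives $d_H+\phi_D+s^3\tau\sqsupseteq1$. Multiply this by $\delta_f$, which equals $z_i^D$ at the output node. Lemma 6 then yields

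$$
\delta_f\,d_H\sqsupseteq\big(1-(s^3+1)\tau\big)\delta_f=(1-\varepsilon)\delta_f .
$$

Adding $(1-\delta_f)d_H\succeq0$ gives the claim. We have added polynomially many terms, each a product of a bounded number of polynomial-size certificates. The total size is therefore polynomial. ∎

*Proof of Theorem 5.* The proofs of Corollary 1, Lemma 4, Theorem 3, Corollary 2 and Theorem 4 handle certificates only through Lemma 1 and Theorems 1 and 2. Lemma 1 holds for $\sqsupseteq$. Substituting Lemma 5 for Theorem 1 and Lemma 7 for Theorem 2 gives the same conclusions for matrix-certified networks, with $s/\varepsilon$ in place of $\Gamma$. In Theorem 4 we have $1/\varepsilon\le s$, so the size there is $s^{O(1)}$. ∎
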